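# Quantum Replicator Dynamics in Arbitrary Zero-Sum Games: Boundary Recurrence & Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Jain, Piliouras and Sim proved that quantum replicator dynamics are Poincaré recurrent in zero-sum games with a fully mixed Nash equilibrium. We remove this hypothesis. In every two-player quantum zero-sum game, every full-rank orbit spends asymptotically all of its time near a compact invariant subset of the face spanned by the equilibria, and recurrent points are dense in this set. Under strict complementarity, which holds in almost every game, each orbit either converges to a Nash equilibrium or cycles, meaning that this set contains no rest point. All orbits converge if and only if the payoff is constant on the face. In contrast with classical games, this gives convergence to a mixed equilibrium on an open set of games. Strict complementarity cannot be dropped: we construct a game with a unique, pure equilibrium in which the dynamics fail to converge.

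## 1 Introduction

No-regret learning in zero-sum games approaches equilibrium on average, but the strategies actually played may keep moving. In classical games with a fully mixed equilibrium, replicator dynamics and other regularized learning dynamics are Poincaré recurrent [15, 14]. Without such an equilibrium, Mertikopoulos, Papadimitriou and Piliouras [14] showed that every interior orbit approaches the face spanned by the equilibria. In particular, a unique pure equilibrium attracts all interior orbits.

For quantum games, Jain and Watrous [11] proved time-average convergence of Matrix Multiplicative Weights Update. Jain, Piliouras and Sim [10] studied its continuous version, the quantum replicator dynamics. They obtained a conservation law and Poincaré recurrence when there is a fully mixed (full-rank) equilibrium. Lotidis, Mertikopoulos and Bambos [13] extended recurrence to a broad class of regularizers under the same hypothesis.

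This hypothesis is restrictive. When the two registers have different dimensions, it fails for almost every game (Lemma 9). The classical boundary argument does not carry over, for two reasons. First, classical games always have a strictly complementary equilibrium [6], and quantum games need not. Second, eigenvectors can tilt away from the equilibrium support. This tilt decays slowly, so it can keep affecting the motion along the face.

**Contributions.** We first extend the conservation law to strictly complementary games, in an asymptotic form (Section 3). Our main result, Theorem 2, extends the recurrence theorem of [10] to all games and determines exactly which strictly complementary games have convergent dynamics (Section 4). For almost every game the equilibrium is unique, and the answer depends only on the ranks $r,s$ of its two states:

- If $\min(r,s)=1$, every orbit converges.
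- If $r=s\ge2$, almost every orbit cycles.
- In all other cases, a dense set of orbits cycles. We do not know whether this set has full measure.

Finally, we show that the classical theorem on convergence to the equilibrium face is false for general quantum games (Section 5).

## 2 Preliminaries and Definitions

### 2.1 Quantum Game Theory

Alice and Bob choose density matrices $\rho$ on $\mathbb C^n$ and $\sigma$ on $\mathbb C^m$. Bob pays Alice $u(\rho,\sigma)=\langle\rho,\Phi(\sigma)\rangle$. Here $\Phi$ is any real-linear map between the spaces of Hermitian matrices, and $\langle\cdot,\cdot\rangle$ is the Hilbert–Schmidt inner product. We subtract a constant from the payoff so that the value is zero. This does not affect the evolution of the states.

Let $\mathcal E=\mathrm{Herm}(\mathbb C^n)\oplus\mathrm{Herm}(\mathbb C^m)$. We write a profile as a block-diagonal matrix $X=\rho\oplus\sigma\in\mathcal E$. The set of profiles is $\mathcal X$, and $\mathcal X^\circ$ consists of those of full rank. The operator

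$$JX=\Phi(\sigma)\oplus\big(-\Phi^\dagger(\rho)\big)$$

is skew-symmetric on $\mathcal E$. A profile $X$ is a Nash equilibrium exactly when $JX\le0$.

**The equilibrium face.** Fix $X^*=\rho^*\oplus\sigma^*$ in the relative interior of the convex set of equilibria. Let $P$ be the projection onto its support, and put

$$Q=\mathbb 1-P,\qquad \Sigma=-JX^*\ge0,\qquad q(X)=\mathrm{Tr}(QX).$$

Since $\langle\Sigma,X^*\rangle=0$, we have $\Sigma=Q\Sigma Q$. The *equilibrium face* $\mathcal F=\{X\in\mathcal X:q(X)=0\}$ contains every equilibrium. Its relative interior is $\mathcal F^\circ$. Restricting the game to $\mathcal F$ gives the *reduced game*, in which $X^*$ is a fully mixed equilibrium.

The game is *strictly complementary* if $X^*+\Sigma$ is positive definite. Every game with a fully mixed equilibrium is strictly complementary.

### 2.2 Information Theory

For profiles $X,Y$, the quantity $S(Y\|X)=\mathrm{Tr}\,Y(\log Y-\log X)$ is the sum of the two players' quantum relative entropies. Logarithms and powers of singular states are taken on their supports. By Pinsker's inequality, $\|X-Y\|^2\le2S(Y\|X)$ in the Frobenius norm. The letters $c,C$ denote positive constants that may change from line to line.

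### 2.3 Dynamical Systems

**Quantum replicator dynamics.** For $Z=A\oplus B\in\mathcal E$, let $H(Z)=\log\mathrm{Tr}\,e^A+\log\mathrm{Tr}\,e^B$. The dynamics are

$$\dot Z=JX,\qquad X=\nabla H(Z)=\frac{e^A}{\mathrm{Tr}\,e^A}\oplus\frac{e^B}{\mathrm{Tr}\,e^B}.\tag{1}$$

An *orbit* always means a solution $X(t)\in\mathcal X^\circ$ of (1). Differentiating the exponential gives, as in [13],

$$\dot X=V(X):=\int_0^1X^\tau(JX)X^{1-\tau}\,d\tau-u(\rho,\sigma)\,\big(\rho\oplus(-\sigma)\big).\tag{2}$$

On $\mathcal F^\circ$, the same formula gives the replicator dynamics of the reduced game. We call its flow $\phi$ the *reduced flow*.

**Poincaré recurrence.** A point is *recurrent* if it is a limit point of its own forward orbit. A flow is *Poincaré recurrent* if Lebesgue-almost every point is recurrent.

**Fact 1** ([10]). *If the game has a fully mixed equilibrium, then (1) is Poincaré recurrent on $\mathcal X^\circ$.*

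**Fact 2** (Poincaré). *If a continuous flow on a compact metric space preserves a probability measure $\mu$, then $\mu$-almost every point is recurrent.*

**Essential limit sets.** The *limit measures* of an orbit are the weak limit points of $\frac1T\int_0^T\delta_{X(t)}\,dt$ as $T\to\infty$. Its *essential limit set* $\Lambda$ is the closure of the union of their supports. This set is nonempty and compact. The fraction of time spent outside any neighbourhood of $\Lambda$ tends to zero. Every neighbourhood of a point of $\Lambda$ is visited on a set of times of positive upper density.

**Symplectic structure.** The flow (1) preserves Lebesgue measure on $\mathcal E$, because its divergence is $\mathrm{tr}(J\nabla^2H)=0$. It also preserves each affine space $Z+\mathrm{Ran}\,J$. On such a space, $\{f,g\}=\langle\nabla f,J\nabla g\rangle$ is the bracket of a constant symplectic form, and (1) is the Hamiltonian flow of $H$. For classical games this observation is due to [8, 2].

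**Fact 3** (Gromov [7]). *Let $(a,b)$ be a conjugate pair of coordinates on standard symplectic $\mathbb R^{2d}$. A ball of radius $R$ has no symplectic embedding into $\{a^2+b^2<R'^2\}$ when $R'<R$.*

## 3 Conservation Laws near the Equilibrium Face

We begin with the entropy identity (compare [13, Lemma 1]) and its consequences.

**Lemma 1.** *Along every orbit of every game:*

1. *$\frac d{dt}S(Y\|X(t))=\langle JY,X(t)\rangle$ for every $Y\in\mathcal X$.*
2. *$Z(t)-\log X(t)$ is bounded and is scalar on each block. Hence $\|\log X(t)\|=O(1+t)$.*
3. *$P(\log X(t))P$ is bounded and $PX(t)P\ge cP$. The constants are locally uniform in $X(0)$.*
4. *Every limit point of $\frac1T\int_0^TX(t)\,dt$ is a Nash equilibrium.*

Let $\hat X\in\mathcal F^\circ$ be obtained from $PXP$ by normalizing each block to have trace one. By Lemma 1, $\hat X(t)$ stays in a compact subset of $\mathcal F^\circ$. The next lemma compares $X$ with $\hat X$. The matrix $G$ below measures the tilt of the eigenvectors and has no classical counterpart.

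**Lemma 2.** *Fix $c>0$. If $X\in\mathcal X^\circ$, $PXP\ge cP$, and $q=q(X)$ is sufficiently small, then $X=\hat X+O(\sqrt q)$ and*

$$P(\log X)P=\log\hat X-G+O(\sqrt q),\qquad 0\le G\le Cq\|\log X\|\,P,\tag{3}$$

$$\|Q(\log X)P\|\le C\sqrt q\,(1+\|\log X\|).\tag{4}$$

*Moreover, at all times along every orbit,*

$$d\hat X/dt=V(\hat X)+O(\sqrt q).\tag{5}$$

In particular, for $Y\in\mathcal F$ and $X$ as in the lemma,

$$S(Y\|X)=S(Y\|\hat X)+\langle Y,G\rangle+O(\sqrt q).\tag{6}$$

Write $q(t)=q(X(t))$. The error in (5) need not be integrable, but it is negligible on most windows of length $\sqrt t$.

**Lemma 3.** *In a strictly complementary game, every orbit satisfies $\int_0^\infty q(t)\,dt<\infty$ and $q(t)\to0$. For each $Y\in\Lambda$ there are times $t_k\to\infty$ such that $X(t_k)\to Y$ and, with $t_k'=t_k+\sqrt{t_k}$,*

$$t_kq(t_k)+t_kq(t_k')+\int_{t_k}^{t_k'}\sqrt{q(t)}\,dt\longrightarrow0.\tag{7}$$

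**Theorem 1.** *In a strictly complementary game, all limit points of an orbit lie in $\mathcal F^\circ$. The relative entropy $S(X^*\|X(t))$ is nonincreasing, and its limit equals $S(X^*\|Y)$ for every $Y\in\Lambda$.*

The proofs for this section are in Appendix B.

## 4 Recurrence in Arbitrary Quantum Zero-Sum Games

**Definition 1.** An orbit *cycles* if its essential limit set is a $\phi$-invariant subset of $\mathcal F^\circ$ that contains no rest point and in which recurrent points are dense.

A cycling orbit does not converge. It spends asymptotically all of its time near nonstationary recurrent orbits of the reduced game.

**Theorem 2.** *Consider quantum replicator dynamics in any two-player zero-sum game.*

**(a)** *The reduced flow is Poincaré recurrent. For every orbit, $\Lambda$ is a compact $\phi$-invariant subset of $\mathcal F^\circ$ in which recurrent points are dense.*

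**(b)** *The dynamics on $\mathcal X^\circ$ are Poincaré recurrent if and only if there is a fully mixed equilibrium.*

*Suppose now that the game is strictly complementary.*

**(c)** *Every orbit either converges to a Nash equilibrium or cycles.*

**(d)** *If the payoff is constant on $\mathcal F$, every orbit converges to a Nash equilibrium. Otherwise, the initial states of cycling orbits are dense in $\mathcal X^\circ$, and they have full measure if the reduced game has a unique equilibrium.*

The proof combines five lemmas, which are proved in Appendix C.

**Invariant measures.** The first two lemmas hold in every game.

**Lemma 4.** *The limit measures of an orbit are $\phi$-invariant and are supported in a common compact subset of $\mathcal F^\circ$.*

**Lemma 5.** *If there is no fully mixed equilibrium, no orbit has a limit point in $\mathcal X^\circ$.*

**Rest points trap orbits.** A rest point $Y$ of $\phi$ need not be an equilibrium of the original game, since $Q(JY)P$ may be nonzero. An orbit that stays near such a point for time $\sqrt t$ accumulates off-diagonal payoff of order $\sqrt t$. The estimates (4) and (7) forbid this.

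**Lemma 6.** *In a strictly complementary game, if $Y\in\Lambda$ is a rest point of $\phi$, then $S(Y\|X(t))\to0$ and $Y$ is a Nash equilibrium.*

**Obstructions to convergence.** Volume conservation does not by itself prevent convergence, because the off-diagonal part of $Z$ can expand while the part on the face contracts. We use non-squeezing instead. When the reduced game has a unique equilibrium, we can also show that the expansion is subpolynomial, and a volume argument then applies.

**Lemma 7.** *If the game is strictly complementary and the payoff is not constant on $\mathcal F$, the initial states of convergent orbits form a set with empty interior.*

**Lemma 8.** *If, in addition, the reduced game has a unique equilibrium, this set has measure zero.*

*Proof of Theorem 2.* Part (a) follows from Fact 1 for the reduced game, Lemma 4 and Fact 2. Part (b) follows from Fact 1 and Lemma 5. Part (c) follows from (a) and Lemma 6. If the payoff is constant on $\mathcal F$, every point of $\mathcal F^\circ$ is a rest point, so no orbit cycles and (c) gives convergence. The rest of (d) follows from (c) and Lemmas 7 and 8. ∎

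### 4.1 Generic Games

Let $r$ and $s$ be the ranks of $\rho^*$ and $\sigma^*$.

**Lemma 9.** *Outside a closed null set of games, the equilibrium is unique and strictly complementary, the payoff is constant on $\mathcal F$ exactly when $\min(r,s)=1$, and the reduced game has a unique equilibrium exactly when $r=s$. In particular, if $n\ne m$, these games have no fully mixed equilibrium.*

**Corollary 1.** *For almost every game, all orbits converge to the Nash equilibrium if $\min(r,s)=1$. If $\min(r,s)\ge2$, a dense set of orbits cycles. If $r=s\ge2$, almost every orbit cycles.*

## 5 Examples and a Counterexample

Suppose a game has a unique equilibrium, which is strictly complementary. The equilibria of nearby games are close to it, so the ranks of the states and of the blocks of $\Sigma$ cannot drop. These ranks already add up to $n$ and $m$. Nearby games are therefore strictly complementary with the same $(r,s)$. In the examples, matrix indices start at zero.

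**Robust cycling on the boundary.** Let $n=m=3$, and let $b(\rho)\in\mathbb R^3$ list the Pauli expectations of the upper $2\times2$ block of $\rho$. Take

$$u(\rho,\sigma)=b(\rho)\cdot b(\sigma)-\rho_{22}+\sigma_{22}.$$

The unique equilibrium is $\rho^*=\sigma^*=\mathrm{diag}(\frac12,\frac12,0)$, and it is strictly complementary. The reduced payoff is nondegenerate on traceless matrices, which is an open condition. So almost every orbit cycles in all nearby games, although none of them has a fully mixed equilibrium.

**Robust convergence to a mixed equilibrium.** Let $n=3$, $m=2$ and

$$u(\rho,\sigma)=-\rho_{11}-\rho_{22}+b(\sigma)\cdot(\mathrm{Re}\,\rho_{01},\ \mathrm{Im}\,\rho_{01},\ \mathrm{Re}\,\rho_{02}).$$

The profile $|0\rangle\langle0|\oplus\frac12\mathbb 1$ is an equilibrium with $\Sigma=\mathrm{diag}(0,1,1)\oplus0$. It is unique, because Alice's best response is unique and $\Phi(\sigma)\le0$ forces $b(\sigma)=0$. In every nearby game, Alice's equilibrium state is pure, so the payoff is constant on $\mathcal F$. Hence every orbit converges to an equilibrium in which Bob is fully mixed. This is consistent with the results on attracting states in [13], whose definition of attraction includes rank-deficient initial states.

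**Failure of convergence to the face.** Without strict complementarity, Theorem 1 and parts (c) and (d) of Theorem 2 all fail.

**Theorem 3.** *There is a zero-sum game with $n=m=10$ whose Nash equilibrium is unique and pure, and which has a full-rank orbit that does not converge.*

By Theorem 2(a), this orbit is close to the equilibrium at a set of times of density one. It nevertheless moves a fixed distance away infinitely often. In the construction, the cumulative payoffs describe a particle travelling inside a narrow hexagonal cone. A rotational instability drives it into the walls, and each impact moves the state away from equilibrium. The proof is in Appendix D.

## 6 Conclusion

Recurrence of quantum replicator dynamics persists in every zero-sum game, on the essential limit sets inside the equilibrium face. Under strict complementarity, the payoff on that face decides between convergence and cycling. Two questions remain open:

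- Does almost every orbit cycle in generic games with unequal ranks $r,s\ge2$?
- Which parts of Theorem 2 hold for the other regularizers of [13]?

## Appendix A: Additional Related Work

**Boundary behaviour.** The simulations in [12] show both oscillation and convergence to pure states. Su, Vlatakis-Gkaragkounis and Xiong [16] use slowly tilting eigenvectors, and also a pure equilibrium with $\Sigma=0$, to prove slow convergence of optimistic methods in specific qubit games. A classical counterpart of Theorem 2(b) appears in [4].

**Techniques.** Lemma 4 uses the Krylov–Bogolyubov argument, which was developed for perturbed orbits in [3]. Non-squeezing was applied to learning in games in [5], to bound covariances. The dimension count in Lemma 9 follows the approach of [1] for semidefinite programs. Strict complementarity in semidefinite games is studied in [9].

## Appendix B: Proofs from Section 3

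### B.1 Proof of Lemma 1

Skew-symmetry gives $\dot H=\langle X,JX\rangle=0$. Since $S(Y\|X)=\mathrm{Tr}(Y\log Y)+H(Z)-\langle Y,Z\rangle$, the first claim follows.

The equilibrium inequalities show that $\langle\rho^*,A\rangle$ and $\langle\sigma^*,B\rangle$ are nondecreasing. They are lower bounds for $\log\mathrm{Tr}\,e^A$ and $\log\mathrm{Tr}\,e^B$. These two logarithms have constant sum, so both are bounded. As $\dot Z$ is bounded, the second claim follows.

The first claim shows that $-\langle X^*,\log X\rangle$ is nonincreasing. Since $-\log X\ge0$ and $X^*\ge cP$, the matrix $P(\log X)P$ is bounded. For a unit vector $e$ in the range of $P$, Jensen's inequality gives $e^\dagger Xe\ge\exp(e^\dagger(\log X)e)\ge c$.

Finally, $Z(T)\le C\mathbb 1$ by the second claim. Hence $J\big(\frac1T\int_0^TX\big)=(Z(T)-Z(0))/T\le(C/T)\mathbb 1$, which proves the last claim. ∎

### B.2 Proof of Lemma 2

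Positivity gives $QXQ=O(q)$ and $QXP=O(\sqrt q)$, so $X=\hat X+O(\sqrt q)$. The nonzero eigenvalues of $\hat X$ are at least $c$. Let $P'$ be the spectral projection of $X$ onto its eigenvalues above $c/2$, and let $Q'=\mathbb 1-P'$. Cauchy's integral formula gives, uniformly in $\tau\in(0,1]$,

$$P'=P+O(\sqrt q),\qquad X^\tau P'=\hat X^\tau+O(\sqrt q),\qquad(\log X)P'=\log\hat X+O(\sqrt q).$$

In particular $Q'P=O(\sqrt q)$. Write $\log X=(\log X)P'+Q'(\log X)Q'$. This proves (4), and it proves (3) with $G=-PQ'(\log X)Q'P$.

Likewise $X^\tau P=X^\tau P'P+X^\tau Q'P=\hat X^\tau+O(\sqrt q)$. Substituting in (2) gives $PV(X)P=V(\hat X)+O(\sqrt q)$. Both blocks of $V(\hat X)$ are traceless, so differentiating the normalization contributes only $O(\sqrt q)$. This proves (5) for small $q$. For all other $q$ it holds because $d\hat X/dt$ and $V$ are bounded. ∎

### B.3 Proof of Lemma 3

We have $\frac d{dt}S(X^*\|X)=-\langle\Sigma,X\rangle\le-cq$. Thus $q$ is integrable. It is also Lipschitz, so it tends to zero. Put

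$$\delta(t)=tq(t)+tq(t+\sqrt t)+\sqrt t\int_t^{t+\sqrt t}q.$$

A change of variables and Fubini's theorem give $\frac1T\int_T^{2T}\delta\le6\int_T^\infty q\to0$. Hence $\{t:\delta(t)>1/k\}$ has density zero for each $k$. The set $\{t:\|X(t)-Y\|<1/k\}$ has positive upper density, so it contains some $t_k>k$ with $\delta(t_k)\le1/k$. By Cauchy–Schwarz, the integral in (7) is at most $\sqrt{\delta(t_k)}$. ∎

### B.4 Proof of Theorem 1

The limit points lie in $\mathcal F^\circ$ because $q\to0$ and $PXP\ge cP$. Monotonicity follows from Lemma 1. Along the times of Lemma 3 we have $G=O(t_kq(t_k))\to0$. Thus (6) gives $S(X^*\|X(t_k))\to S(X^*\|Y)$. ∎

## Appendix C: Proofs from Section 4

Let $\mathcal E_0\subset\mathcal E$ consist of the matrices $W=PWP$ with both blocks traceless. Let $\mathcal E_1$ consist of the matrices $W=QWP+PWQ$. Write $\Pi_0,\Pi_1$ for the orthogonal projections, and let $J_{ij}=\Pi_iJ|_{\mathcal E_j}$. Put $\mathcal K=\ker J_{00}$.

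On $\mathcal F$ we have $u(\rho,\sigma)=u(\rho-\rho^*,\sigma-\sigma^*)$. So the payoff is constant on $\mathcal F$ exactly when $J_{00}=0$.

For $Y\in\mathcal F$, the two blocks of $P(JY)P$ are orthogonal to $\rho^*$ and $\sigma^*$ respectively. They therefore vanish if they are scalar or negative semidefinite. It follows that the equilibria of the reduced game are exactly

$$\{Y\in\mathcal F:P(JY)P=0\}=\mathcal F\cap(X^*+\mathcal K),\tag{8}$$

and that the rest points of $\phi$ are the points of this set in $\mathcal F^\circ$. The set (8) contains every equilibrium of the original game.

### C.1 Proof of Lemma 4

By Lemma 1, the time averages of $q$ tend to zero, and hence so do those of $\sqrt q$. Thus $X(t)$ and $\hat X(t)$ have the same limit measures. These are supported in the compact set $\{Y\in\mathcal F:Y\ge cP\}$.

Let $\mu$ be a limit measure and let $f$ be smooth on $\mathcal F^\circ$. Averaging $\frac d{dt}f(\hat X(t))$ and using (5) gives $\int Df\cdot V\,d\mu=0$. Applied to $f\circ\phi^\tau$, this says that $\frac d{d\tau}\int f\circ\phi^\tau\,d\mu=0$. ∎

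### C.2 Proof of Lemma 5

A positive definite element of $\ker J$ would give a fully mixed equilibrium after normalizing its blocks. By separation, there is therefore a nonzero $M\ge0$ in $(\ker J)^\perp=\mathrm{Ran}\,J$. Write $M=JW$. Then $\frac d{dt}\langle W,Z\rangle=-\langle M,X\rangle\le0$.

Suppose $X(t_k)\to Y\in\mathcal X^\circ$ with $t_k\to\infty$. By Lemma 1, $Z(t_k)$ is bounded, so $\int_0^\infty\langle M,X\rangle\,dt<\infty$. The integrand is Lipschitz and hence tends to zero. This contradicts $\langle M,Y\rangle>0$. ∎

### C.3 Proof of Lemma 6

By (8), $P(JY)P=0$, so the reduced flow conserves $S(Y\|\cdot)$. Then (5) gives $\frac d{dt}S(Y\|\hat X)=O(\sqrt q)$. Take the times of Lemma 3. By (7), $S(Y\|\hat X(t))\to0$ uniformly on $[t_k,t_k']$. Hence $X(t)\to Y$ uniformly on these intervals.

Integrating (1) over them gives

$$Q(JY)P=\lim_{k\to\infty}\frac{Q\big(Z(t_k')-Z(t_k)\big)P}{\sqrt{t_k}}.$$

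By (4), $QZP=Q(\log X)P=O(t\sqrt q)$, so the limit is zero by (7).

We conclude that $JY=Q(JY)Q$. Lemma 1 now gives $|\frac d{dt}S(Y\|X)|\le Cq$, so $S(Y\|X(t))$ converges. By (3), (6) and (7), it tends to zero along $t_k$. Thus its limit is zero and $X(t)\to Y$. The last claim of Lemma 1 shows that $Y$ is an equilibrium. ∎

If an orbit converges to $Y$, then $\Lambda=\{Y\}$, and $Y$ is a rest point by Lemma 4. So in a strictly complementary game, *every convergent orbit converges to an equilibrium in relative entropy*. We use this in the next two proofs.

### C.4 Proof of Lemma 7

Since $J_{00}\ne0$, there are $W_1,W_2\in\mathcal E_0$ such that $a(Z)=\langle W_1,Z\rangle$ and $b(Z)=\langle W_2,Z\rangle$ satisfy $\{a,b\}=1$. On any space $Z+\mathrm{Ran}\,J$, complete them to affine symplectic coordinates. If an open set of initial states converges, then all orbits from some closed ball $\mathcal B$ of radius $R>0$ in these coordinates converge.

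*Step 1: the convergence is uniform.* Let $D(X)$ be the minimum of $S(Y\|X)$ over all equilibria $Y$. It is continuous on $\mathcal X^\circ$, nonincreasing along orbits, and tends to zero along every orbit from $\mathcal B$. By Dini's theorem it does so uniformly on $\mathcal B$.

Choose $c>0$ such that $PXP\ge cP$ along all these orbits, and define the compact set

$$\mathcal C=\{\Pi_0\log Y:\ Y\text{ is an equilibrium and }Y\ge cP\}.$$

We claim that $\mathrm{dist}(\Pi_0Z(t),\mathcal C)\to0$ uniformly on $\mathcal B$. Take any states $X_k$ on these orbits at times tending to infinity, and equilibria $Y_k$ with $S(Y_k\|X_k)\to0$. Along a subsequence, both tend to an equilibrium $Y\ge cP$. Equation (6) gives $\langle Y_k,G_k\rangle\to0$, and hence $G_k\to0$. By (3), $\Pi_0Z_k=\Pi_0\log X_k\to\Pi_0\log Y$. This proves the claim.

*Step 2: straightening $\mathcal C$.* Let $\pi$ be the orthogonal projection onto $\mathcal K$. It is injective on $\mathcal C$. Indeed, two equilibria differ by an element of $\mathcal K$, so $\pi\log Y=\pi\log Y'$ implies

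$$S(Y\|Y')+S(Y'\|Y)=\langle Y-Y',\log Y-\log Y'\rangle=0.$$

On $\mathcal C$, the coordinates $a,b$ are therefore continuous functions of $\pi$. Approximate these functions uniformly by polynomials $f_1,f_2$ on $\mathcal K$. By Step 1, we can arrange that for large $t$ the time-$t$ image of $\mathcal B$ lies in

$$\{(a-f_1\circ\pi)^2+(b-f_2\circ\pi)^2<R^2/4\}.$$

The components of $\pi$ have zero bracket with each other and with $a,b$, because $J_{00}\mathcal K=0$. So the Hamiltonian $(f_2\circ\pi)\,a-(f_1\circ\pi)\,b$ keeps $\pi$ fixed and gives $\dot a=-f_1\circ\pi$ and $\dot b=-f_2\circ\pi$. Its flow is complete, since its vector field depends only on $(a,b,\pi)$. Composing with its time-one map embeds $\mathcal B$ symplectically into $\{a^2+b^2<R^2/4\}$. This contradicts Fact 3. ∎

### C.5 Proof of Lemma 8

Here $\mathcal E_0\ne0$, and by (8) $J_{00}$ is invertible and $X^*$ is the only equilibrium. Consider a convergent orbit. Then $S(X^*\|X(t))\to0$ and $\log X=-t\Sigma+o(t)$.

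Put $U=QZP$ and $N=QXP$. The $(Q,P)$ block of the identity $(\log X)X=X\log X$ reads

$$U\,(PXP)+(Q(\log X)Q)\,N=N\,(P(\log X)P)+(QXQ)\,U.$$

With $\Sigma$ inverted on the range of $Q$, it follows that

$$N=t^{-1}\big(\Sigma^{-1}UX^*+o(\|U\|)\big).\tag{9}$$

The smallest $\mathrm{rank}\,Q$ eigenvalues of $X$ are $O(e^{-ct})$. Replacing them by zero gives a matrix with the same rank as its $(P,P)$ block, so its Schur complement vanishes. Hence

$$q\le C\|N\|^2+Ce^{-ct}.\tag{10}$$

Write $z_i=\Pi_iZ$ and $x_i=\Pi_i(X-X^*)$. Then $X-X^*=x_0+x_1+O(q)$, and

$$\dot z_i=J_{i0}x_0+J_{i1}x_1+O(q),\qquad i=0,1.\tag{11}$$

Equation (9) says that $x_1=t^{-1}(\Gamma z_1+o(\|z_1\|))$, where $\Gamma$ is the symmetric positive definite operator on $\mathcal E_1$ induced by $U\mapsto\Sigma^{-1}UX^*$. Set

$$w=z_1-J_{10}J_{00}^{-1}z_0,\qquad\tilde J=J_{11}-J_{10}J_{00}^{-1}J_{01}.$$

The operator $\tilde J$ is skew-symmetric, and $z_0$ is bounded by Lemma 1. Since $N\to0$, equations (9)–(11) give

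$$\dot w=t^{-1}\big(\tilde J\Gamma w+O(1)+o(\|w\|)\big).$$

The first term conserves $\langle w,\Gamma w\rangle$. Gronwall's inequality therefore gives $\|w\|\le t^{o(1)}$. Consequently

$$\|x_1\|\le t^{-1+o(1)},\qquad q\le t^{-2+o(1)},\qquad S(X^*\|X(t))=\int_t^\infty\langle\Sigma,X\rangle\le t^{-1+o(1)}.$$

Pinsker's inequality and (3) yield $\|z_0-\Pi_0\log X^*\|\le t^{-1/2+o(1)}$. Integrating (11) with $i=0$ shows that $\|\int_0^tx_0\|\le t^{o(1)}$. Thus $Z+t\Sigma=Z(0)+J\int_0^t(X-X^*)$ has norm at most $t^{o(1)}$.

For all large $t$, the point $Z(t)$ therefore lies in

$$\mathcal B_t=\big\{Z:\ \|Z+t\Sigma\|\le t^{1/(4\dim\mathcal E)},\ \ \|\Pi_0(Z-\log X^*)\|\le t^{-1/3}\big\}.$$

This set has volume $O(t^{-1/12})$. By volume conservation, for each integer $T$ the initial points with $Z(t)\in\mathcal B_t$ for all $t\ge T$ form a null set. So the convergent initial points are null in $\mathcal E$. The map $Z\mapsto(X,\log\mathrm{Tr}\,e^A,\log\mathrm{Tr}\,e^B)$ is a diffeomorphism onto $\mathcal X^\circ\times\mathbb R^2$, and convergence depends only on $X(0)$. Fubini's theorem completes the proof. ∎

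### C.6 Proof of Lemma 9

In this proof we do not normalize the value, so the space of games has dimension $n^2m^2$. Let $\mathcal I$ be the semialgebraic set of pairs consisting of a game and one of its equilibria $(\rho,\sigma)$. If $v$ is the value, write $\Phi(\sigma)=v\mathbb 1-\Sigma_A$ and $\Phi^\dagger(\rho)=v\mathbb 1+\Sigma_B$. Map $\mathcal I$ to the data $(v,\rho-\Sigma_A,\sigma-\Sigma_B)$.

The matrix $\rho-\Sigma_A$ has positive part $\rho$ and negative part $\Sigma_A$. Hermitian matrices whose positive part has trace one form a set of dimension $n^2-1$, and the singular ones form a subset of smaller dimension. The same holds for Bob. The games with given data lie in an affine space with direction $\rho^\perp\otimes\sigma^\perp$. Hence

$$\dim\mathcal I\le1+(n^2-1)+(m^2-1)+(n^2-1)(m^2-1)=n^2m^2,$$

and the part of $\mathcal I$ where strict complementarity fails has dimension less than $n^2m^2$.

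Restrict the payoff to traceless matrices on the supports of $\rho$ and $\sigma$. Within each of the affine spaces above, this restriction ranges over all $(r^2-1)\times(s^2-1)$ bilinear forms. So the part of $\mathcal I$ where it does not have maximal rank also has dimension less than $n^2m^2$. The same bound holds for the set of games with infinitely many equilibria, because their fibres in $\mathcal I$ have positive dimension.

Remove the closures of these three sets of games. Each remaining game has a finite convex set of equilibria, hence a unique one. Maximal rank means that $J_{00}=0$ exactly when $\min(r,s)=1$, and that $\mathcal K=0$ exactly when $r=s$. The lemma follows from (8). ∎

## Appendix D: Proof of Theorem 3

Notation in this appendix is local to it.

### D.1 The Game

Identify $\mathbb R^2$ with $\mathbb C$. Let $\nu_1,\dots,\nu_6$ be the sixth roots of unity, and let $\mathcal H=\{\eta:\langle\nu_j,\eta\rangle\le1\text{ for all }j\}$ be the corresponding hexagon. Put $\kappa=1/100$, and let $\Theta$ be the real $2\times2$ matrix of multiplication by $1+\frac92\kappa-\frac32\kappa i$. Let $\varepsilon>0$ be small. For $x=(p,y)$ and $\pi=(a,b)$ in $\mathbb R\times\mathbb R^2$, define

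$$g(x)=\begin{pmatrix}p&(\Theta y)^\top\\ \Theta y&p\mathbb 1_2\end{pmatrix},\qquad\ell_j(x)=\varepsilon p-\langle\nu_j,y\rangle,$$

$$M(x,\pi)=\begin{pmatrix}0&\pi^\top\\ \pi&-g(x)\end{pmatrix}\oplus\mathrm{diag}\big(-\ell_1(x),\dots,-\ell_6(x)\big).$$

The $10\times10$ matrix $M$ is linear in $(x,\pi)$. The game is given by

$$\Phi(\sigma)=M\big(\nabla_\pi\langle M,\sigma\rangle,\ -\nabla_x\langle M,\sigma\rangle\big).$$

We have $\Phi^\dagger=-\Phi$, so the value is zero and both players' equilibrium states are the solutions of $\Phi(\sigma)\le0$. The $(0,0)$ entry of $\Phi(\sigma)$ is zero, so this inequality forces the first row to vanish. The $(0,1)$ entry is $\sum_{j=1}^3\sigma_{jj}+\varepsilon\sum_{j=4}^9\sigma_{jj}$. Hence the unique equilibrium is $\rho^*=\sigma^*=|0\rangle\langle0|$.

The set $\{A=B=M(x,\pi)\}$ is invariant under (1). On it, with primes denoting $d/dt$,

$$x'=\nabla_\pi E,\qquad\pi'=-\nabla_xE,\qquad E=\log\mathrm{Tr}\,e^{M(x,\pi)}>0.$$

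This flow conserves $E$ and volume in $\mathbb R^6$. We show that for small $\varepsilon$ the convergent orbits form a null subset of $\mathbb R^6$.

### D.2 Asymptotics of a Convergent Orbit

By Lemma 1, a convergent orbit has $\rho(t)\to|0\rangle\langle0|$. All estimates below hold for sufficiently large $t$, depending on $\varepsilon$ and the orbit. The constants in $O(\varepsilon)$ and $O(\varepsilon^2)$ are absolute.

The diagonal entries $\beta_j=e^{-\ell_j-E}$ of $\rho$ tend to zero, so $\ell_j\to\infty$. Hence $p\to\infty$, $y\in\varepsilon p\mathcal H$, and $g=p(\mathbb 1+O(\varepsilon))$. The top eigenvalue $\lambda$ of the $4\times4$ block of $M$ tends to $E$. Its other eigenvalues are at most $-p/2$, by interlacing. Write the top eigenvector as $(1,v)$, where $v=(v_p,v_y)$. Then $\pi=(g+\lambda)v$ and $\pi\cdot v=\lambda$, so $|v|_g^2:=v^\top gv\to E$. For some $\alpha(t)\to1$, the equations of motion are

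$$x'=2\alpha v+O(e^{-p/2}),\qquad\pi'=\alpha\nabla_x\big(v^\top g(x)v\big)+\sum_j\beta_j\nabla\ell_j+O(e^{-p/2}),\tag{12}$$

where $v$ is held fixed in the gradient.

Since $g$ and $\ell_j$ are linear and $\beta_j\ell_j\to0$, equation (12) gives $(x\cdot\pi)'\to3E$. Put $\bar p=(3\sqrt E\,t)^{2/3}$. Completing the square gives $|v|_g^2\ge pv_p^2(1-O(\varepsilon^2))$, so (12) implies $p\le\bar p\,(1+O(\varepsilon^2))$. Therefore

$$x^\top gv=x\cdot\pi-\lambda\,x\cdot v=3Et\,(1+o(1)),\qquad|x|_g^2=p^3(1+O(\varepsilon^2)).$$

Cauchy–Schwarz now gives $p=\bar p\,(1+O(\varepsilon^2))$. Expanding the square gives $|v-x/(3t)|_g^2=O(\varepsilon^2)E$. Thus

$$v_p=\frac{\bar p}{3t}\,(1+O(\varepsilon)),\qquad v_y=\frac{\bar p}{t}\,O(\varepsilon).$$

Use the time $s=\log t$, with dots denoting $d/ds$, and set

$$\eta=\frac y{\varepsilon\bar p},\qquad w=\frac{2tv_y}{\varepsilon\bar p},\qquad\xi=\frac{2tb}{\varepsilon\bar p^2},\qquad F_j=\frac{2t^2\beta_j}{\varepsilon\bar p^2}.$$

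The vectors $\eta,w,\xi$ are bounded by absolute constants. We have $b=(p+\lambda)v_y+v_p\Theta y$ and $\nabla_y(v^\top gv)=2v_p\Theta^\top v_y$. So, up to errors $O(\varepsilon)(|\eta|+|w|)+O(e^{-2s})$,

$$\dot\eta=w-\tfrac23\eta,\qquad\xi=w+\tfrac23\Theta\eta,\qquad\dot\xi=-\tfrac13\xi+\tfrac23\Theta^\top w-\sum_jF_j\nu_j.$$

Let $\zeta=\xi-\frac23(\mathbb 1+\Theta)\eta$. The choice of $\Theta$ gives $\frac23(\Theta^\top-\Theta)=2i\kappa$ and $\frac29(2\Theta^\top-\Theta-\mathbb 1)=\kappa(1+i)$. Hence, up to errors $O(\varepsilon)(|\eta|+|\zeta|)+O(e^{-2s})$,

$$\dot\eta=\zeta,\qquad\dot\zeta=f(\eta,\zeta)-\sum_jF_j\nu_j,\qquad f(\eta,\zeta):=(-1+2i\kappa)\zeta+\kappa(1+i)\eta.\tag{13}$$

The linear part of (13) has characteristic roots $i\kappa+r_\pm$, where $r_\pm^2+r_\pm=\kappa-\kappa^2$. In particular $r_+>0$ and $r_-<-1$.

We need two properties of the forces $F_j\ge0$. First, $\ell_j=\varepsilon\bar p\,(1+O(\varepsilon^2)-\langle\nu_j,\eta\rangle)$, so

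$$F_j\le e^{-2s}\quad\text{whenever}\quad\langle\nu_j,\eta\rangle\le1-\varepsilon.\tag{14}$$

Second, let $e_j=2\beta_j/(9E\varepsilon^2)$, which tends to zero. The identity $\beta_j'=-\ell_j'\beta_j$ becomes

$$\dot e_j=F_j\,(\theta_j+O(\varepsilon)),\qquad\theta_j:=\langle\nu_j,\zeta\rangle-\tfrac23\big(1-\langle\nu_j,\eta\rangle\big).\tag{15}$$

### D.3 Convergent Orbits Avoid the Walls

**Lemma 10.** *If $\varepsilon$ is sufficiently small, every convergent orbit satisfies $\limsup_{s\to\infty}|\eta(s)|\le1/2$.*

*Proof.* Otherwise, there are $\varepsilon_k\to0$ and convergent orbits with $|\eta_k(s_k)|>1/2$ at arbitrarily late times $s_k$. Choose $s_k$ so large that on $[s_k-k,\infty)$ all the estimates above hold and $e^{-2s},e_j\le\varepsilon_k$. Translate $s_k$ to zero.

*Step 1: passing to the limit.* We have $\frac d{ds}\langle\eta_k,\zeta_k\rangle=O(1)-\sum_jF_j\langle\nu_j,\eta_k\rangle$. Together with (14), this bounds $\int\sum_jF_j$ on each bounded interval, uniformly in $k$. So the $\zeta_k$ have uniformly bounded variation there. Along a subsequence, $\eta_k\to\eta$ locally uniformly, $\zeta_k\to\zeta$ pointwise, and the measures $F_j\,ds$ converge weakly on bounded intervals to measures $\mu_j\ge0$. The limit satisfies $\eta:\mathbb R\to\mathcal H$, $|\eta(0)|\ge1/2$, and

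$$\dot\eta=\zeta\ \text{ a.e.},\qquad d\zeta=f(\eta,\zeta)\,ds-\sum_j\nu_j\,d\mu_j,\qquad\mathrm{supp}\,\mu_j\subset\{s:\langle\nu_j,\eta(s)\rangle=1\}.$$

*Step 2: the limit has no impacts.* Multiply (15) by $\theta_j$ and integrate by parts. Since $e_j\le\varepsilon_k$ and $\theta_j$ has uniformly bounded variation, $\int F_j\theta_j^2\,ds\to0$ on bounded intervals.

Suppose $\sum_j\mu_j$ has an atom of mass $\gamma>0$ at $s_0$. Choose intervals $I_k$ shrinking to $s_0$ with $\int_{I_k}\sum_jF_j\to\gamma$. By (14), only indices with $\langle\nu_j,\eta(s_0)\rangle=1$ contribute. For these, $\theta_j=\langle\nu_j,\zeta_k\rangle+o(1)$ on $I_k$. Cauchy–Schwarz therefore gives

$$\int_{I_k}\sum_jF_j\,|\langle\nu_j,\zeta_k\rangle|\,ds\to0.$$

By (13), $|\zeta_k|^2$ then varies by $o(1)$ on $I_k$. Along a subsequence, $|\zeta_k|$ tends uniformly to a constant $R$ there. With respect to the measure $\sum_jF_j\,ds$ on $I_k$, the values of $\zeta_k$ thus concentrate on the finite set of vectors of length $R$ that are orthogonal to some $\nu_j$.

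On the other hand, (13) gives, on $I_k$,

$$\langle\eta(s_0),\zeta_k(s)\rangle=c_k-\int_{\inf I_k}^s\sum_jF_j+o(1)$$

for bounded constants $c_k$. Along a subsequence, the distribution of this quantity under the same measure tends to Lebesgue measure on an interval of length $\gamma$. This is a contradiction.

Hence $\eta$ is $C^1$, and we may take $\zeta=\dot\eta$ everywhere. Since $\eta$ stays in $\mathcal H$, we have $\langle\nu_j,\zeta\rangle=0$ whenever $\eta$ lies on side $j$. At a vertex, $\zeta=0$.

*Step 3: a speed bound.* Let $L=|\zeta|^2-\kappa|\eta|^2$. The measures $\mu_j$ do not contribute to $dL$, and $|\eta|\le2/\sqrt3$. So

$$\dot L=-2|\zeta|^2+2\kappa\langle i\eta,\zeta\rangle\le-2|\zeta|\big(|\zeta|-2\kappa/\sqrt3\big).$$

If $L>4\kappa^2/3$ at some time, then $L$ grows without bound in backward time. But $L$ is bounded. Hence $|\zeta|^2\le\frac43(\kappa+\kappa^2)<1/64$ at all times.

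*Step 4: no such motion exists.* At a contact with side $j$, rotate coordinates so that $\nu_j=1$. Then $\eta=1+i\chi$ and $\zeta=i\dot\chi$, with $|\chi|\le1/\sqrt3$ and $|\dot\chi|<1/8$. At that time

$$f=\kappa(1-\chi-2\dot\chi)+i\big(\kappa(1+\chi)-\dot\chi\big),\tag{16}$$

so $\langle\nu_j,f\rangle>0$.

Suppose a maximal interval on which $\eta$ is in the interior of $\mathcal H$ has a finite endpoint, at which $\eta$ lies on side $j$. The function $1-\langle\nu_j,\eta\rangle$ and its derivative vanish at that endpoint. Its second derivative is negative nearby within the interval. This contradicts its positivity. So $\eta$ is either always in the interior or always on the boundary.

In the first case, $(\eta,\zeta)$ is a solution of the hyperbolic linear part of (13) that is bounded on $\mathbb R$. It must vanish, contrary to $|\eta(0)|\ge1/2$.

In the second case, $\eta$ cannot rest at a vertex. There $f=\kappa(1+i)\eta$ makes an angle of $45^\circ$ with $\eta$, whereas nonnegative combinations of the two adjacent normals make an angle of at most $30^\circ$. So there is a maximal interval on which $\eta$ lies in the relative interior of one side. On it, (16) gives

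$$\frac d{ds}(e^s\dot\chi)=\kappa e^s(1+\chi)\ge0.4\,\kappa e^s.$$

At the left end, either $\eta$ is at a vertex or $s\to-\infty$, so $e^s\dot\chi$ starts from zero. It cannot return to zero, so $\eta$ never reaches a vertex afterwards. The interval is therefore unbounded to the right, and $\liminf\dot\chi\ge0.4\,\kappa$. This contradicts the boundedness of $\chi$. ∎

### D.4 Convergent Orbits Form a Null Set

Fix a small $\varepsilon$ and a convergent orbit. By Lemma 10 and (14), eventually $F_j\le e^{-2s}$ for all $j$. The bounded vector $\psi=(\eta,\zeta)$ then satisfies

$$\dot\psi=(K+K_1(s))\psi+O(e^{-2s}),\qquad\|K_1(s)\|=O(\varepsilon),$$

where $K$ is the linear part of (13).

A bounded solution satisfies the variation-of-constants equation in which the stable component is integrated forward and the unstable component is integrated from $+\infty$. Since $r_-<-1$ and $r_+>0$, for small $\varepsilon$ this equation is a contraction in both of the norms $\sup|\psi|$ and $\sup e^s|\psi|$. The two fixed points coincide, so $\psi=O(e^{-s})$. In the original variables, with constants depending on the orbit,

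$$p=O(t^{2/3}),\qquad a=O(t^{1/3}),\qquad y=O(t^{-1/3}),\qquad b=O(t^{-2/3}).$$

As $y$ and $b$ are two-dimensional, these bounds define a subset of $\mathbb R^6$ of volume $O(1/t)$. By volume conservation, for each integer $T$ the initial conditions that satisfy them with constant $T$ for all $t\ge T$ form a null set. Every convergent orbit starts in one of these sets. Hence, for almost every $(x,\pi)\in\mathbb R^6$, the orbit starting at $\rho=\sigma=e^{M(x,\pi)}/\mathrm{Tr}\,e^{M(x,\pi)}$ does not converge. ∎
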